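# Exact Network Recovery for Time Series with Unit Roots and Cointegration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We recover the Granger network and the contemporaneous partial correlation network of a sparse VAR with $n$ series and $T$ observations that may have any number of unit roots and unknown cointegrating relations. We assume bounded autoregressive matrices, no explosive roots, differences with bounded spectral density, and i.i.d., sub-exponential, well conditioned innovations. If the moving average coefficients of the differences decay geometrically, a polynomial time estimator recovers both networks with high probability once the non-zero parameters exceed a constant times $\sqrt{\log(nT)/T}$. This order is optimal, and the degrees may be as large as $T$ divided by a power of $\log(nT)$. Near-unit roots are also covered if the product of the two maximal degrees is at most $\sqrt T$ divided by such a power. The required signal is then unchanged if the moving average coefficients are absolutely summable, and larger by a factor $\log^2T$ otherwise.

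Keywords: Networks, VAR, Unit Roots, Cointegration, Support Recovery

JEL: C13, C32, C55

## 1 Introduction

A sparse vector autoregression (VAR) summarises a large panel by two graphs. One records which series help to predict which others, and the other records partial correlations between the innovations. Barigozzi and Brownlees (2016), hereafter BB, estimate both by an adaptive LASSO. Their main result, Proposition 3, gives selection consistency for a stable VAR with bounded spectral density. It needs pre-estimators that are entrywise accurate to order $\sqrt{\log T/T}$, a total of $q_T=o(\sqrt{T/\log T})$ non-zero parameters, and a smallest non-zero parameter of larger order than $q_T\sqrt{\log T/T}$.

Stability fails for many panels of prices and macroeconomic aggregates. Differencing is not a remedy, because the differences of a cointegrated VAR do not follow a finite order VAR.

This paper removes the stability assumption, dispenses with the pre-estimators, and lowers the required signal to its optimal order. Let $d_G$ and $d_C$ bound the number of non-zero entries in a row of the autoregressive coefficients and of the concentration matrix, and let $\ell=\log(nT)$. We assume bounded autoregressive matrices, no explosive roots, differences with bounded spectral density, and i.i.d., sub-exponential, well conditioned innovations. Both networks are then recovered in each of the following cases, where $c$ is an absolute constant.

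| Moving average coefficients of the differences | Typical system | Degrees | Order of the signal |
|---|---|---|---|
| geometric decay | stable, integrated or cointegrated | $\max(d_G,d_C)\le T/\ell^c$ | $\sqrt{\ell/T}$ |
| absolutely summable | a few distinct near-unit roots as well | $d_Gd_C\le \sqrt T/\ell^c$ | $\sqrt{\ell/T}$ |
| no further condition | many distinct near-unit roots | $d_Gd_C\le \sqrt T/\ell^c$ | $\log^2T\sqrt{\ell/T}$ |

The stable systems of BB fall in the first row, although our tail condition concerns all linear combinations of the innovations and theirs concerns the individual series. The estimator uses no unit root test, no estimate of the cointegrating rank and no irrepresentable condition.

Two difficulties arise. First, the Gram matrix of the levels can have a diverging condition number and does not concentrate. Second, a Euclidean error bound is not enough, since thresholding on its basis costs the square root of the degree in the signal. An entrywise analysis of least squares on $d$ regressors meets a bias of order $d/T$, which exceeds $T^{-1/2}$ beyond $d=\sqrt T$ (Chang, Kuchibhotla, and Rinaldo, 2023; Mikusheva and Sølvsten, 2025). We deal with the first by a well conditioned instrumental variable equation. We deal with the second by solving that equation iteratively, with a new stretch of data at each iteration.

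The paper is connected to three bodies of work. The first treats stationary high-dimensional VARs: see Basu and Michailidis (2015), Han, Lu, and Liu (2015), Kock and Callot (2015), Fattahi, Matni, and Sojoudi (2019), and the factor-adjusted extension of BB by Barigozzi, Cho, and Owens (2024).

The second allows unit roots. Liang and Schienle (2019) and Smeekes and Wijler (2021) select error correction models of moderate dimension. Wijler (2022) and Mei and Shi (2024) give LASSO rates with more regressors than observations. Hecq, Margaritella, and Smeekes (2023) and Gao, Lee, Mei, and Shi (2024) study inference on a few coefficients. Closest to us are Chen, Liao, Mei, and Shi (2026), who study folded concave penalties in a regression with stationary, cointegrated and local unit root groups of regressors, and Vu, Lokhov, and Vuffray (2025), who obtain entrywise bounds for symmetric transition matrices. To our knowledge, recovery of both networks of a nonstationary VAR with $n>T$ at signal $\sqrt{\ell/T}$ has not been obtained before.

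The third supplies our ingredients. Lagged differences serve as instruments for levels in Arellano and Bover (1995) and, after filtering, in Phillips and Magdalinos (2009). Demeaning by past values is due to So and Shin (1999), and flat-top weights to Politis and Romano (1995). We use the firm threshold of Gao and Bruce (1997), which corresponds to the penalty of Zhang (2010). That non-convex shrinkage avoids irrepresentable conditions is known from that paper and from Loh and Wainwright (2017), and our threshold schedule resembles that of Ndaoud (2020). The anchored update is the variance reduction device of Johnson and Zhang (2013), in the single-pass form of Frostig, Ge, Kakade, and Sidford (2015).

Section 2 presents the model and the estimator, Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

## 2 Methodology

### 2.1 Model

We observe $y_1,\dots,y_T\in\mathbb R^n$ generated by

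$$y_t=\sum_{k=1}^pA_ky_{t-k}+\epsilon_t,\qquad \epsilon_t\sim i.i.d.(0,\Sigma),\qquad C=\Sigma^{-1}. \tag{1}$$

Write $A=(A_1,\dots,A_p)$ and $\rho^{ij}=-c_{ij}/\sqrt{c_{ii}c_{jj}}$. As in BB, the Granger network has edge set $\mathcal E_G=\{(i,j):(A_k)_{ij}\ne0\text{ for some }k\}$, and the contemporaneous network has edge set $\mathcal E_C=\{(i,j):i\neq j,\ \rho^{ij}\ne0\}$.

Fix an integer $r\ge1$ and let $w_t=y_t-y_{t-r}$. The usual choice is $r=1$, and larger values admit seasonal unit roots. Put

$$\mathcal A(z)=I-\sum_{k=1}^pA_kz^k,\qquad \mathcal B(z)=(1-z^r)\mathcal A(z)^{-1}=\sum_{k\ge0}B_kz^k,$$

so that $w_t=\sum_kB_k\epsilon_{t-k}$. In place of stability we require, for a constant $L\geq 1$ and in spectral norm,

$$\det\mathcal A(z)\ne0\quad\text{and}\quad\|\mathcal B(z)\|\le L\qquad\text{for }|z|<1. \tag{2}$$

We call the system *summable* if also $\sum_k\|B_k\|\le L$. We call it *separated* if it is summable and $\|B_k\|\le Le^{-k/L}$ for all $k$.

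A stable VAR obeying the spectral bounds of BB is separated (Lemma 1). For a nonstationary example, let $p=r=1$ and $A=U\,\mathrm{diag}(a_j)\,U^{-1}$ with $\|U\|\|U^{-1}\|$ bounded. Suppose each eigenvalue satisfies $|a_j|\le\varrho$ or $a_j\in(\varrho,1]$, for a fixed $\varrho<1$. Then (2) holds. The system is summable if the number of distinct eigenvalues in $(\varrho,1]$ is bounded, whatever their multiplicities and their distance from one. It is separated if all of them equal one. Condition (2) excludes $I(2)$ series and, as in BB, pervasive factors.

### 2.2 Estimation

For an integer bandwidth $h$ let $h_0=\lfloor h/\ell\rfloor$ and $g_j=\min\{1,(h-j)/(h-h_0)\}$. We subtract from each level its average over a window in the past:

$$\tilde y_t=y_t-\frac1{h-h_0}\sum_{j=h_0+1}^hy_{t-jr}=\sum_{j=0}^hg_jw_{t-jr}.$$

Let $\tilde x_t=(\tilde y_{t-1}',\dots,\tilde y_{t-p}')'$ and $x_t=(w_{t-1}',\dots,w_{t-p}')'$. Then

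$$w_t-Ax_t=\epsilon_t-\epsilon_{t-r},\qquad \tilde y_t-A\tilde x_t=\epsilon_t-\bar\epsilon_t,\qquad \bar\epsilon_t=\frac1{h-h_0}\sum_{j=h_0+1}^h\epsilon_{t-jr}. \tag{3}$$

For an interval of dates $\mathcal I$, let $\mathsf{av}_{\mathcal I}$ be the average over its last $\lfloor|\mathcal I|/3\rfloor$ dates. The estimating function for $A$ is

$$G^A_{\mathcal I}(V)=\mathsf{av}_{\mathcal I}\big[(\tilde y_t-V\tilde x_t)x_t'\big]. \tag{4}$$

Its population slope is $M=\mathsf E[\tilde x_tx_t']$, computed for stationary $w_t$. This matrix is not symmetric, but its symmetric part is uniformly positive definite whatever the persistence of the system (Lemma 2). The term $\bar\epsilon_t$ causes a bias of the type described by Nickell (1981). It is of order $1/h$ up to logarithms, and exponentially small in $h_0$ for separated systems.

Given an estimate $\check A$ of $A$, the first identity in (3) suggests the estimating function for $C$:

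$$G^C_{\mathcal I}(V)=I-V\hat\Sigma_{\mathcal I},\qquad \hat\Sigma_{\mathcal I}=-\mathsf{av}_{\mathcal I}\big[w_{t-r}(w_t-\check Ax_t)'\big]. \tag{5}$$

### 2.3 The algorithm

Let $\mu$ and $K_0$ be the constants of Lemma 2, which depend only on $L,p,r$. Take $\Omega=K_0$ for the class of summable systems and $\Omega=K_0\log T$ otherwise. For a large constant $K_1$ set

$$\gamma=\mu/\Omega^2,\qquad \kappa=\gamma\mu/6,\qquad J=\lceil\ell/\kappa\rceil,\qquad \lambda=K_1\sqrt{\ell/T}.$$

To *cut* an interval $\mathcal I$ means to take in it $2J+1$ consecutive subintervals, labelled $1,\dots,J,\star,J+1,\dots,2J$ in chronological order. The one labelled $\star$ has length $\lfloor|\mathcal I|/2\rfloor$ and the others have length $\lfloor|\mathcal I|/(4J)\rfloor$. Given an estimating function $G_k$ on each subinterval and maps $\mathcal T_k$, start from $V_0=0$ and iterate

$$V_k=\begin{cases}\mathcal T_k\big(V_{k-1}+\gamma G_k(V_{k-1})\big),&k\le J,\\[2pt] \mathcal T_k\big(V_{k-1}+\gamma\{G_\star(V_J)+G_k(V_{k-1})-G_k(V_J)\}\big),&J<k\le2J.\end{cases} \tag{6}$$

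The output is $V_{2J}$. In the *thresholded* recursion, $\mathcal T_k$ acts entrywise by

$$\mathcal T_k(x)=\mathrm{sign}(x)\min\{|x|,(1+\kappa)(|x|-\lambda_k)_+\},$$

where $\lambda_k=\max\{(1-\kappa)^k,J\lambda\}$ for $k\le J$ and $\lambda_k=\lambda$ for $k>J$. In the *restricted* recursion, $\mathcal T_k$ sets to zero the entries outside a given support and leaves the others unchanged.

The estimator has three steps.

1. Cut the first half of the sample and run the thresholded recursion with (4). Call the output $\hat A$.
2. Cut the second half. In each resulting subinterval $\mathcal I$, cut the first third and run the restricted recursion with (4) on the support of $\hat A$. Use its output as $\check A$ in (5).
3. Run the thresholded recursion with these functions $G^C_{\mathcal I}$. Let $\hat C$ be the symmetric part of the output and $\hat\rho^{ij}=-\hat c_{ij}/\sqrt{\hat c_{ii}\hat c_{jj}}$, taken to be zero if undefined.

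Each date enters a bounded number of evaluations, so the cost is $O(n^2pT)$ arithmetic operations.

## 3 Theory

The assumptions are stated formally in Appendix A.2. Assumption 1 asks for (2), a bound on $\|A\|$, bounded eigenvalues of $C$ and $C^{-1}$, sub-exponential linear combinations of $\epsilon_t$, and either a zero start or stationary differences. Assumption 2 asks that the rows of $A$ have at most $d_G$ non-zero entries and that, with $\Lambda=J^{30}$, one of two regimes holds:

- **(I)** the system is separated, $\max(d_G,d_C)\le T/\Lambda^2$, and $h=\Lambda$;
- **(II)** $d_Gd_C\le\sqrt T/\Lambda^2$ and $h=\lceil\Lambda\sqrt{d_CT}\rceil$.

Here $\Lambda$ is at most a fixed power of $\ell$, which we have not tried to optimise.

Fix $\eta>0$. The next two propositions hold for all $T\ge T_0$, with constants $K_1,K_2,T_0$ that depend only on $L,p,r,\eta$. In particular $n$, $A$ and $C$ may change with $T$.

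**PROPOSITION 1.** (GRANGER NETWORK). *Under Assumptions 1 and 2, with probability at least $1-(nT)^{-\eta}$:*

*(a) every row of $\hat A-A$ has Euclidean norm at most $K_2\Omega^2\sqrt{d_G\ell/T}$;*

*(b) if the non-zero entries of $A$ are at least $K_2\Omega^2\sqrt{\ell/T}$ in absolute value, then $\mathrm{sign}(\hat A)=\mathrm{sign}(A)$ and all entries of $\hat A-A$ are at most $\lambda/2$ in absolute value.*

Sparsity of $C$ plays no role here. One may therefore take $d_C=1$, and regime (II) then allows $d_G\le\sqrt T/\Lambda^2$.

For the main result, let $\theta_0$ collect the entries of $A$ and the partial correlations. Let $\hat\theta$ be its estimate, $q_T$ its number of non-zero entries, and $s_T$ the smallest absolute value among them.

**PROPOSITION 2.** (SELECTION CONSISTENCY AND ORACLE RATE). *Suppose that Assumptions 1 and 2 hold, that every row of $C$ has at most $d_C$ non-zero entries, and that*

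$$s_T\ge K_2\,\Omega^2\sqrt{\frac{\log(nT)}T}.$$

*Then, with probability at least $1-(nT)^{-\eta}$:*

*(a) $\mathrm{sign}(\hat\theta_i)=\mathrm{sign}(\theta_{0i})$ for every $i$, including the zero entries;*

*(b) $\max_i|\hat\theta_i-\theta_{0i}|\le K_2\sqrt{\ell/T}$ and $\|\hat\theta-\theta_0\|\le K_2\sqrt{q_T\ell/T}$.*

**COROLLARY 1.** *Under the conditions of Proposition 2, the edge sets defined by $\hat A$ and $\hat\rho$ equal $\mathcal E_G$ and $\mathcal E_C$ with probability at least $1-(nT)^{-\eta}$.*

For summable systems $\Omega$ is a constant. The signal condition is then necessary up to a constant, as the next result shows with $\alpha=(nT)^{-\eta}$.

**PROPOSITION 3.** (LOWER BOUND). *Let $n\ge3$ and $s,\alpha\in(0,1/2]$. Consider the separated Gaussian systems that satisfy Assumption 1 with $p=r=1$ and $L=4$, have a unit root, have at most two non-zero entries in each row of $A$ and of $C$, and have $s_T\ge s$. If some estimator recovers $\mathcal E_G$ with probability at least $1-\alpha$ in all of them, then*

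$$s^2\ge\frac1{2T}\log\frac n{12\alpha}.$$

*The same holds for $\mathcal E_C$.*

The degree range of regime (I) is also maximal up to logarithms. The rows of $A$ and $C$ have bounded norm, so a signal of order $\sqrt{\ell/T}$ already forces the degrees to be $O(T/\ell)$.

When $n$ is polynomial in $T$ and the system is stable, Proposition 2 divides the signal required by BB by at least $q_T$, and their error bound by at least $\sqrt{q_T}$. It also replaces $q_T=o(\sqrt{T/\log T})$ by a nearly linear bound on each degree.

## 4 Conclusions

In separated systems with sub-exponential, well conditioned innovations, unit roots and cointegration do not change the order of the signal needed to recover the two networks, for degrees up to nearly $T$. With near-unit roots our degree range is narrower, and without summability we lose a factor $\log^2T$. We do not know whether these two restrictions are necessary. The results concern rates: the tuning depends on $L$, the logarithmic powers are large, and finite sample performance is not assessed. Deterministic trends, $I(2)$ series, and faster rates in the unit root directions are not treated.

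## A Technical appendix

### A.1 Preliminary Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|\cdot|_1$, $|\cdot|_\infty$, $|\cdot|_F$ for the entrywise $\ell_1$, maximum and Frobenius norms. Also $\langle W,X\rangle=\mathrm{tr}(W'X)$, $\|X\|_\nu=(\mathsf E|X|^\nu)^{1/\nu}$, and $e_i$ is a coordinate vector. The letter $K$ denotes constants that depend only on $L,p,r,\eta$, and not on $K_1$. Throughout, $T$ and hence $J$ are large. Set

$$q=\lceil(\eta+4)\ell\rceil,\qquad Q=(2J+2)q,\qquad \chi=J^{-6}.$$

Then $\ell\le J$, $1/\kappa\le J$, $Q\le KJ^2$ and $T\ge J^{60}$. Let $\tau=1/T$ in regime (I) and $\tau=1$ in regime (II). In both regimes,

$$\Lambda\le h\le\frac{2T}{\Lambda d_G},\qquad \tau hd_G\sqrt{d_C}\le\frac{2T}\Lambda,\qquad \frac{\tau\sqrt{d_C}}h\le\frac1{\Lambda\sqrt T}. \tag{A-1}$$

For a random matrix $X$ with $n$ rows, define

$$[X]_\nu=\sup\big\{\|\langle W,X\rangle\|_\nu:\ W\text{ deterministic},\ |W|_F\le1,\ W\text{ has at most }d_C\text{ non-zero rows}\big\}.$$

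Let $\mathcal I$ be an interval on which the algorithm takes an average, and write $\mathsf{av}=\mathsf{av}_{\mathcal I}$. The number of averaged dates is $m=\lfloor|\mathcal I|/3\rfloor\ge T/(KJ^2)$. Define

$$\hat M=\mathsf{av}(\tilde x_tx_t'),\qquad \Xi=\mathsf{av}\big((\epsilon_t-\bar\epsilon_t)x_t'\big),$$

$$\hat H=\mathsf{av}(x_tw_{t-r}'),\qquad \hat\Sigma_0=-\mathsf{av}\big(w_{t-r}(\epsilon_t-\epsilon_{t-r})'\big).$$

Let $H=\mathsf E[x_tw_{t-r}']$, computed for stationary $w_t$.

A *cut-off* $t_0$ is the date preceding $\mathcal I$ or, where stated, the last date of its first third. A linear form in the innovations splits as $\xi=\xi^\circ+\xi^\bullet$, where $\xi^\circ$ collects the innovations dated after $t_0$. By (A-1), $(h+1)r+p\le m/2$. Hence every $w_s$ that enters the averages has $s\ge t_0+m/2$.

We use two inequalities for martingale differences $X_t$ and $\nu\ge2$, from Rio (2009, Theorem 2.1) and Pinelis (1994, Theorem 4.1) respectively:

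$$\Big\|\sum X_t\Big\|_\nu^2\le(\nu-1)\sum\|X_t\|_\nu^2, \tag{A-2}$$

$$\Big\|\sum X_t\Big\|_\nu\le K\sqrt\nu\,\Big\|\sum\mathsf E_{t-1}X_t^2\Big\|_{\nu/2}^{1/2}+K\nu\,\big\|\max_t|X_t|\big\|_\nu. \tag{A-3}$$

### A.2 Assumptions

**ASSUMPTION 1.** *The data follow (1), and for a constant $L\ge1$:*

*(a) condition (2) holds and $\|A\|\le L$;*

*(b) $\|u'\epsilon_t\|_\nu\le L\nu$ for all unit vectors $u$ and all $\nu\ge2$;*

*(c) the eigenvalues of $C$ lie in $[1/L,L]$;*

*(d) either $w_t$ is the stationary process $\sum_{k\geq0}B_k\epsilon_{t-k}$, or $y_t=\epsilon_t=0$ for $t\le0$.*

**ASSUMPTION 2.** *The integers $d_G,d_C\ge1$ and $h$ satisfy (I) or (II), and every row of $A$ has at most $d_G$ non-zero entries.*

By (A-2) and Assumption 1(b,c), every linear form $\zeta$ in the innovations satisfies

$$\|\zeta\|_\nu\le K\nu^{3/2}\|\zeta\|_2. \tag{A-4}$$

### A.3 Lemmas

**LEMMA 1.** *Let the VAR be stable, with the eigenvalues of $C$ and of the spectral density of $y_t$ bounded away from zero and infinity. Then Assumption 1(a) holds and the system is separated, with $L$ depending only on these bounds, $p$ and $r$.*

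**LEMMA 2.** *Under Assumption 1, $\|B_k\|\le K/(k+1)$. There are constants $\mu\in(0,1/L]$ and $K_0\ge L$ such that, for large $T$ and $h\le T$, we have $v'Mv\ge\mu\|v\|^2$ for all $v$, and $\|M\|\le\Omega$. Consequently $\|I-\gamma M\|$ and $\|I-\gamma\Sigma\|$ are at most $1-3\kappa$.*

Assumptions 1 and 2 are in force from now on. Lemmas 4, 5 and 7 also hold if the innovations preceding $\mathcal I$ are set to zero, since their proofs use only upper bounds on the contribution of those innovations.

**LEMMA 3.** *Let $\xi_t=\sum_sa_{ts}'\epsilon_s$ and $\zeta_t=\sum_sb_{ts}'\epsilon_s$ have deterministic coefficients. Suppose $\sum_k\max_t\|a_{t,t-k}\|\le\beta$ and $\max_t\|\zeta_t\|_2\le\sigma$, with maxima over the averaged dates. Then*

$$\|\mathsf{av}(\xi_t\zeta_t-\mathsf E\xi_t\zeta_t)\|_Q\le KJ^6\beta\sigma/\sqrt m.$$

**LEMMA 4.** *Let $E$ be $\hat M-M$ or $\hat H-H$. For either cut-off, $E=E^\circ+E^\bullet$, where $E^\circ$ depends only on innovations after $t_0$ and, for unit vectors $u,v$,*

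$$\|v'E^\circ u\|_Q\le\frac\chi{\sqrt{d_G}},\qquad \|v'E^\bullet u\|_Q\le\frac\chi{d_G\sqrt{d_C}}.$$

**LEMMA 5.** *For $2\le\nu\le Q$ and unit vectors $u,v$,*

$$[\Xi]_\nu\le K\sqrt{\nu/m},\qquad \|v'(\hat\Sigma_0-\Sigma)u\|_\nu\le K\sqrt{\nu/m}.$$

**LEMMA 6.** *Let $\Theta$ have $n$ rows, at most $np$ columns, $\|\Theta\|\le L$, and at most $d$ non-zero entries per row, where $1\le d\le T$. For each label $k$, including $\star$, suppose that*

$$G_k(V)=(\Theta-V)(F+E_k)+\Xi_k,$$

*with $F$ deterministic and $\|I-\gamma F\|\le1-3\kappa$. Suppose $E_k=E_k^\circ+E_k^\bullet$, where $E_k^\circ$ is independent of the collection of chronologically earlier functions $G_j$. Suppose finally that, for all $i$, all unit $v$ and all unit $u$ with at most $d$ non-zero entries,*

$$\|v'E_k^\circ u\|_q\le\frac\chi{\sqrt d},\qquad \|v'E_k^\bullet u\|_q\le\frac\chi d,$$

$$\|e_i'\Xi_ku\|_q\le K\sqrt{\frac{J\ell}T},\qquad \|e_i'\Xi_\star u\|_q\le K\sqrt{\frac\ell T}.$$

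*If $K_1$ is large enough, the thresholded recursion satisfies the following with probability at least $1-K(nT)^{-\eta-1}$.*

*(a) Every row of $V_{2J}-\Theta$ has norm at most $2\sqrt d\,\lambda/\kappa$.*

*(b) If the non-zero entries of $\Theta$ are at least $3\lambda/\kappa$ in absolute value, then $\mathrm{sign}(V_{2J})=\mathrm{sign}(\Theta)$ and $|V_{2J}-\Theta|_\infty\le\lambda/2$.*

**LEMMA 7.** *Compute $\hat\Sigma_{\mathcal I}$ as in Step 2, but using the true support of $A$. For unit $v$ and unit $u$ with at most $d_C$ non-zero entries,*

$$\|v'(\hat\Sigma_{\mathcal I}-\Sigma)u\|_q\le K\sqrt{\ell/|\mathcal I|}.$$

### A.4 Proofs of Propositions

**Proof of Proposition 1.** By (3), $G^A_{\mathcal I}(V)=(A-V)\hat M+\Xi$. In Step 1, $m\ge T/(KJ)$ on every subinterval and $m\ge T/K$ on the one labelled $\star$. Lemmas 2, 4 and 5 therefore verify the hypotheses of Lemma 6 with $\Theta=A$, $F=M$ and $d=d_G$. Since $1/\kappa=6\Omega^2/\mu^2$, both claims follow. □

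**Proof of Proposition 2.** By the previous proof, $\hat A$ has the true support outside an event of probability $K(nT)^{-\eta-1}$. It is thus enough to analyse Steps 2 and 3 with the true support.

Let $\mathcal I_k$ be the subintervals of the second half, and $E_k=\hat\Sigma_{\mathcal I_k}-\Sigma$. Then

$$G^C_{\mathcal I_k}(V)=(C-V)(\Sigma+E_k)+\Xi_k,\qquad \Xi_k=-CE_k.$$

We check the hypotheses of Lemma 6 with $\Theta=C$, $F=\Sigma$ and $d=d_C$. Lemma 7 and $\|C\|\le L$ give the bounds on $\Xi_k$ and $\Xi_\star$. Lemma 7 also gives $\|v'E_ku\|_q\le KJ/\sqrt T$.

In regime (II), $KJ/\sqrt T\le\chi/d_C$, so we take $E_k^\circ=0$.

In regime (I), let $E_k^\circ$ be the value of $E_k$ when the innovations preceding $\mathcal I_k$ are set to zero. It is independent of the earlier estimating functions. By Lemma 7, $\|v'E_k^\circ u\|_q\le KJ/\sqrt T\le\chi/\sqrt{d_C}$.

It remains to bound $E_k^\bullet=E_k-E_k^\circ$. Each entry of $\hat\Sigma_{\mathcal I_k}$ is a polynomial in coordinates of $w_s$ dated at least $h$ periods after the date preceding $\mathcal I_k$. One iteration of the restricted recursion raises the degree by at most two. It multiplies one plus the largest sum of absolute coefficients by at most $KnT$. The final polynomial therefore has degree at most $KJ$, and its absolute coefficients sum to at most $e^{KJ^2}$.

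Each variable has bounded variance. Since the system is separated, removing the earlier innovations changes each variable by a linear form with standard deviation at most $Ke^{-h/K}$. Replace the factors of each monomial one at a time, and apply Hölder's inequality and (A-4). As $h=J^{30}$, this gives

$$\|v'E_k^\bullet u\|_q\le n\exp(KJ^2-h/K)\le T^{-2}\le\chi/d_C.$$

Now $c_{ii}\ge1/L$ and $|c_{ij}|\ge|\rho^{ij}|/L$. For large $K_2$ and $T$, all non-zero entries of $C$ are thus at least $3\lambda/\kappa$ in absolute value. Lemma 6(b) yields $\mathrm{sign}(\hat C)=\mathrm{sign}(C)$ and $|\hat C-C|_\infty\le\lambda/2$, since symmetrisation preserves both properties. Hence $\hat\rho^{ij}$ has the sign of $\rho^{ij}$ and $|\hat\rho^{ij}-\rho^{ij}|\le K\lambda$.

Together with Proposition 1(b), this proves (a) and the first bound in (b). The second follows because $\hat\theta-\theta_0$ has at most $q_T$ non-zero entries. Corollary 1 follows from (a). □

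**Proof of Proposition 3.** We use the standard Fano argument. Let $N=\lfloor n/2\rfloor\ge n/3$ and start all systems at zero. Under $\mathbb P_0$, let $\Sigma=I$, let the first $N+1$ series be white noise, and let the others be random walks.

For $j=2,\dots,N+1$, define $\mathbb P_j$ by one change. For the Granger network, set $(A_1)_{1j}=s$. For the contemporaneous network, set $\Sigma_{1j}=\Sigma_{j1}=s$, so that $\rho^{1j}=s$. All these systems belong to the class. The divergence $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)$ equals $(T-1)s^2/2$ in the first case and $-\frac T2\log(1-s^2)$ in the second. Both are at most $Ts^2$.

Let $\mathcal F_j$ be the event that the estimator returns the graph of $\mathbb P_j$. These events are disjoint, and each is an error under $\mathbb P_0$. So $\mathbb P_0(\mathcal F_j)\le\alpha/N$ for some $j$, while $\mathbb P_j(\mathcal F_j)\ge1/2$. By data processing,

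$$Ts^2\ge\mathbb P_j(\mathcal F_j)\log\frac1{\mathbb P_0(\mathcal F_j)}-\log2\ge\frac12\log\frac n{12\alpha}.\qquad\square$$

## B Proofs of Complementary Results

**Proof of Lemma 1.** The spectral density is $(2\pi)^{-1}\mathcal A^{-1}\Sigma(\mathcal A^{-1})^*$, so $\mathcal A$ and $\mathcal A^{-1}$ are bounded on the unit circle. The $A_k$ are Fourier coefficients of $-\mathcal A$ and are therefore bounded. Stability and the maximum principle bound $\mathcal A^{-1}$ on the closed unit disc. Since $\mathcal A$ is Lipschitz on $|z|\le2$, a Neumann series extends this bound to a disc whose radius exceeds one by a fixed amount. Cauchy's estimate gives the geometric decay of $B_k$. □

**Proof of Lemma 2.** Put $\Psi=\mathcal A^{-1}$. For $|z|<1$ we have $\|\Psi\|\le L/|1-z^r|$ and $\partial\Psi=-\Psi(\partial\mathcal A)\Psi$. Differentiating once more gives $\|\partial^2\mathcal B(z)\|\le K|1-z^r|^{-2}$. For $k\ge2$, Cauchy's formula on $z=(1-1/k)e^{i\omega}$ yields

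$$k(k-1)\|B_k\|\le K\int_{-\pi}^\pi|1-z^r|^{-2}d\omega\le Kk.$$

This proves the first claim.

Take $w_t$ stationary and $v$ a unit vector, and let $\phi$ be the autocovariance function of $v'x_t$. By (2), the spectral density of $x_t$ is bounded. The coefficient of $(\epsilon_{t-1}',\dots,\epsilon_{t-p}')'$ in $x_t$ is block triangular, with bounded blocks and identity diagonal blocks. Its inverse is bounded, so $\phi(0)\ge1/K$.

Let $S_a=\mathsf{Var}(\sum_{j=1}^av'x_{jr})$, so that $0\le S_a\le Ka$. We have

$$(h-h_0)g_j=(h-j)_+-(h_0-j)_+,\qquad 2\sum_{j\ge0}(a-j)_+\phi(jr)=S_a+a\phi(0).$$

Therefore

$$v'Mv=\sum_{j=0}^hg_j\phi(jr)=\frac{\phi(0)}2+\frac{S_h-S_{h_0}}{2(h-h_0)}\ge\frac{\phi(0)}2-\frac K\ell,$$

which gives $\mu$.

The $g_j$ decrease from one to zero, so $|\sum_jg_je^{ij\omega}|\le\min(h,K/|\omega|)$ on $[-\pi,\pi]$. Integrating against the bounded spectral density gives $\|M\|\le K\log T$. For a summable system, $\|M\|\le\sum_{j\ge0}\|\mathsf Ex_{t-j}x_t'\|\le K$. Finally,

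$$\|I-\gamma M\|^2\le1-2\gamma\mu+\gamma^2\Omega^2=1-6\kappa\le(1-3\kappa)^2,$$

and the same computation applies to $\Sigma$. □

**Proof of Lemma 3.** By the triangle inequality over $k$, it suffices to treat $\xi_t=a_t'\epsilon_{t-k}$ with $\|a_t\|\le1$. Split $\zeta_t$ according to whether the innovations are dated before, at, or after $t-k$. After centring, the three products with $\xi_t$ are respectively martingale differences, independent variables, and martingale differences in reversed time. By Hölder's inequality and (A-4), each term has $L_Q$ norm at most $KQ^{5/2}\sigma$. Now (A-2) gives the bound $KQ^3\sigma/\sqrt m$, and $Q^3\le KJ^6$. □

**Proof of Lemma 4.** Lemma 2 gives $\sum_{k\le T}\|B_k\|\le KJ$. It also gives

$$b:=\Big(\sum_{k\ge m/2}\|B_k\|^2\Big)^{1/2}\le K\tau/\sqrt m,$$

where in regime (I) we use geometric decay and $m\ge\Lambda$. The parameters of Lemma 3 are as follows.

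- For $u'x_t^\circ$: $\beta\le KJ$ and $\sigma\le K$.
- For $v'\tilde x_t^\circ$: $\beta\le KJh$ and, by the bounded spectral density, $\sigma\le K\sqrt h$.
- For $u'x_t^\bullet$ and $v'\tilde x_t^\bullet$: $\sigma\le Kb$ and $\sigma\le Khb$ respectively.

Take $E^\circ=\mathsf{av}(\tilde x_t^\circ x_t^{\circ\prime})-M$. Its mean is $-\mathsf{av}\,\mathsf E[\tilde x_t^\bullet x_t^{\bullet\prime}]$, evaluated for the stationary process, and has norm at most $Khb^2$. By Lemma 3,

$$\|v'E^\circ u\|_Q\le KJ^7\sqrt{h/m}+Kh/m\le KJ^8\sqrt{h/T}.$$

The remainder is $E^\bullet=\mathsf{av}(\tilde x_t^\bullet x_t^{\circ\prime}+\tilde x_t^\circ x_t^{\bullet\prime}+\tilde x_t^\bullet x_t^{\bullet\prime})$. The first two terms are centred, and Lemma 3 applies with the $\circ$ factor as $\xi_t$. The third is bounded by Hölder's inequality and (A-4). Hence

$$\|v'E^\bullet u\|_Q\le KJ^7hb/\sqrt m+KJ^6hb^2\le KJ^9\tau h/T.$$

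By (A-1), these bounds are at most $KJ^{-7}/\sqrt{d_G}$ and $KJ^{-21}/(d_G\sqrt{d_C})$, which suffices for large $T$. The proof for $\hat H$ is the same, because $w_{t-r}$ satisfies all the bounds used for $\tilde x_t$. □

**Proof of Lemma 5.** Fix $W$ as in the definition of $[\cdot]_\nu$, with rows $W_i$.

*Leading term.* The variables $X_t=\epsilon_t'Wx_t$ are martingale differences with $\mathsf E_{t-1}X_t^2\le L\sum_i(W_ix_t)^2$. For unit $u$, Lemma 3 applied to $u'x_t^\circ$ and (A-4) applied to $u'x_t^\bullet$ give

$$\|\mathsf{av}[(u'x_t)^2]\|_Q\le K(1+J^7/\sqrt m+J^6b^2)\le K.$$

Thus $\|\sum\mathsf E_{t-1}X_t^2\|_{\nu/2}\le Km$. Also $\|\max_t|X_t|\|_Q\le m^{1/Q}KQ^{5/2}\le KJ^5$. By (A-3),

$$\|\mathsf{av}X_t\|_\nu\le K\sqrt{\nu/m}+KJ^7/m\le K\sqrt{\nu/m}.$$

*Demeaning term.* Write $x_t=\sum_{k\ge1}Z_k\epsilon_{t-k}=x_t^{(1)}+x_t^{(2)}+x_t^\bullet$, where $x_t^{(1)}$ contains the lags $k\le h_0$ and $x_t^{(2)}$ is the rest of $x_t^\circ$.

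For $k\le h_0$, the innovations in $\bar\epsilon_t$ precede $t-k$. So $\bar\epsilon_t'WZ_k\epsilon_{t-k}$ is a martingale difference sequence in $t$, with $L_Q$ norms at most $KQ^{5/2}\|Z_k\|/\sqrt h$. Applying (A-2) and summing over $k$ shows that $x_t^{(1)}$ contributes at most $KJ^7/\sqrt{hm}\le K/\sqrt m$.

We bound the other two parts row by row, which costs a factor $\sum_i\|W_i\|\le\sqrt{d_C}$. For unit $u$, the form $u'x_t^{(2)}$ has $\beta\le KJ\tau$. In regime (I) this follows from geometric decay and $h_0\ge J^{29}$. Its covariance with $\bar\epsilon_{it}$ is at most $KJ\tau/h$ in absolute value, and Lemma 3 bounds the fluctuation of the average product by $KJ^7\tau/\sqrt{hm}$. The product $\bar\epsilon_{it}\,u'x_t^\bullet$ is centred, and Lemma 3 with $\xi_t=\bar\epsilon_{it}$ bounds its average by $KJ^6\tau/m$. As $h\le m$, the two parts contribute at most $KJ^7\tau\sqrt{d_C}/h$. By (A-1) this is at most $K/\sqrt T$, which proves the first claim.

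For the second claim, write

$$\hat\Sigma_0-\Sigma=-\mathsf{av}(w_{t-r}\epsilon_t')+\mathsf{av}\big((w_{t-r}-\epsilon_{t-r})\epsilon_{t-r}'\big)+\mathsf{av}(\epsilon_{t-r}\epsilon_{t-r}'-\Sigma).$$

Since $B_0=I$, the first two terms are averages of martingale differences and are treated exactly like the leading term above. In the directions $v,u$, the third has i.i.d. summands with bounded variance and $L_Q$ norm at most $KQ^2$. So (A-3) applies again. □

**Proof of Lemma 6.** Let $D_k=V_k-\Theta$ and $R=I-\gamma F$. Recursion (6) reads $V_k=\mathcal T_k(\Theta+D_{k-1}R+\gamma N_k)$, where

$$N_k=\begin{cases}\Xi_k-D_{k-1}E_k,&k\le J,\\ \Xi_\star-D_JE_\star-(D_{k-1}-D_J)E_k,&k>J.\end{cases} \tag{B-1}$$

Fix a row $i$, and let $\theta,\delta_k,\psi_k$ be the $i$-th rows of $\Theta,D_k,N_k$. Let $P_i$ be the coordinate projection on the support of $\theta$. Define the deterministic set

$$\mathcal U_i=\{(P_iR)^ae_j:\ 0\le a<J,\ \text{all }j\}.$$

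Its elements have at most $d$ non-zero entries.

*Step 1: a good event.* Markov's inequality gives $\Pr(|X|>e\|X\|_q)\le e^{-q}$. For $u\in\mathcal U_i$, apply it to $e_i'\Xi_ku$ and to each coordinate of $E_k^\bullet u$. Apply it also to $\delta E_k^\circ u$ conditionally on $\delta$, where $\delta$ is the row that multiplies $E_k$ in (B-1). This row is independent of $E_k^\circ$.

Over all rows and labels there are at most $Kn^3J^2$ events. So, with probability at least $1-K(nT)^{-\eta-1}$, the variables $e_i'\Xi_ku$ are bounded by $e$ times their moment bounds, and

$$|\delta E_ku|\le e\chi\big(\|\delta\|/\sqrt d+|\delta|_1/d\big)\|u\|. \tag{B-2}$$

We work on this event.

*Step 2: control of the iterates.* Put $\bar\lambda_k=\max\{(1-\kappa)^k,J\lambda\}$ for $0\le k\le2J$. Then $\bar\lambda_{k-1}\le\bar\lambda_k/(1-\kappa)$. Since $(1-\kappa)^J\le e^{-\ell}\le\lambda$, we have $\bar\lambda_k=J\lambda$ for $k\ge J$, and hence $\lambda_k\le\bar\lambda_k\le J\lambda_k$ for all $k$. We show by induction that

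$$\|\delta_k\|\le J\sqrt d\,\bar\lambda_k,\qquad |\delta_k|_1\le5J^3d\,\bar\lambda_k. \tag{B-3}$$

For $k=0$ this follows from $\|\theta\|\le L\le J$. Suppose it holds up to $k-1$. By (B-1) and (B-2), for $u\in\mathcal U_i$ and large $K_1$ and $T$,

$$|\psi_ku|\le K(1/K_1+\chi J^4)\lambda_k\|u\|\le\frac\mu{12}\lambda_k\|u\|. \tag{B-4}$$

In particular $|\gamma\psi_k|_\infty\le\lambda_k/2$.

The map $\mathcal T_k$ is $(1+\kappa)$-Lipschitz, vanishes on $[-\lambda_k,\lambda_k]$, and moves no point by more than $\lambda_k$. Hence $\|\mathcal T_k(\theta+\gamma\psi_k)-\theta\|\le2\sqrt d\,\lambda_k$. As $(1+\kappa)(1-3\kappa)\le1-2\kappa$,

$$\|\delta_k\|\le(1-2\kappa)\|\delta_{k-1}\|+2\sqrt d\,\lambda_k. \tag{B-5}$$

The right side is at most $\{(1-\kappa)J+2\}\sqrt d\,\bar\lambda_k\le J\sqrt d\,\bar\lambda_k$.

Outside the support of $\theta$, an entry $\delta_{kj}$ can be non-zero only if $|(\delta_{k-1}R)_j|\ge\lambda_k/2$. In that case $|\delta_{kj}|\le2|(\delta_{k-1}R)_j|\le4(\delta_{k-1}R)_j^2/\lambda_k$. Since $\|\delta_{k-1}R\|\le J\sqrt d\,\bar\lambda_k$,

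$$|\delta_k|_1\le\sqrt d\,\|\delta_k\|+4J^2d\,\bar\lambda_k^2/\lambda_k\le5J^3d\,\bar\lambda_k.$$

This proves (B-3), and with it (B-4) and (B-5) for all $k$. Iterating (B-5) from $J$ to $2J$ gives $\|\delta_{2J}\|\le(e^{-2\ell}J^2+1/\kappa)\sqrt d\,\lambda$, which proves (a).

*Step 3: comparison with a path that knows the support.* Set $o_J=0$ and, for $k>J$, define $\tilde o_k=o_{k-1}R+\gamma\psi_k$ and $o_k=\tilde o_kP_i$. This path is driven by the same $\psi_k$ as the algorithm. Unrolling it and using (B-4),

$$|\tilde o_ke_j|=\gamma\Big|\sum_{l=J+1}^k\psi_l(P_iR)^{k-l}e_j\Big|\le\frac{\gamma\mu\lambda}{36\kappa}=\frac\lambda6.$$

For $k>J$, $\mathcal T_k(x)=x$ when $|x|\ge(1+\kappa)\lambda/\kappa$. Under the signal condition, therefore,

$$\mathcal T_k(\theta+f)=\theta+fP_i\qquad\text{whenever }|f|_\infty\le\lambda/2. \tag{B-6}$$

Thus $\theta+o_k=\mathcal T_k(\theta+\tilde o_k)$, and the Lipschitz property gives $\|\delta_k-o_k\|\le(1-2\kappa)\|\delta_{k-1}-o_{k-1}\|$.

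At the last iteration the algorithm thresholds $\theta+f$, where $f=\tilde o_{2J}+(\delta_{2J-1}-o_{2J-1})R$. By the contraction and (B-3),

$$|f|_\infty\le\lambda/6+e^{-2\ell}J^2\sqrt d\,\lambda\le\lambda/2.$$

Now (B-6) proves (b). □

**Proof of Lemma 7.** Let $\mathcal P$ set to zero the entries outside the support of $A$. Put $q_k=Q/(k+1)$, so that $1/q_k=1/q_{k-1}+1/Q$ and $q_{2J+1}=q$. From the definition, $[\mathcal PX]_\nu\le[X]_\nu$, and $[XR]_\nu\le\|R\|[X]_\nu$ for deterministic $R$.

*Step 1: a product inequality.* Let $E$ be as in Lemma 4, and let $D=\mathcal PD$ depend only on innovations up to the cut-off. We claim that

$$[DE]_{q_k}\le2\chi[D]_{q_{k-1}}. \tag{B-7}$$

For admissible $W$ we have $\langle W,DE\rangle=\langle\mathcal P(WE'),D\rangle$. The matrix $\mathcal P(WE')$ vanishes outside the non-zero rows of $W$ and has at most $d_G$ non-zero entries per row. Lemma 4 and Minkowski's inequality give

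$$\big\||\mathcal P(WE^{\circ\prime})|_F\big\|_Q\le\chi,\qquad \big\||\mathcal P(WE^{\bullet\prime})|_F\big\|_Q\le\chi/\sqrt{d_Gd_C}.$$

For the $\circ$ part, condition on $E^\circ$, which is independent of $D$. Then $\mathcal P(WE^{\circ\prime})$ is a fixed test matrix, and the contribution is at most $\chi[D]_{q_k}$.

For the $\bullet$ part, at most $d_Gd_C$ entries of $D$ are involved. Their Euclidean norm has $L_{q_{k-1}}$ norm at most $\sqrt{d_Gd_C}\,[D]_{q_{k-1}}$. The Cauchy–Schwarz and Hölder inequalities bound this contribution by $\chi[D]_{q_{k-1}}$, which proves (B-7).

*Step 2: the restricted recursion.* With $R=I-\gamma M$ and $N_k$ as in (B-1), the errors satisfy $D_k=\mathcal P(D_{k-1}R+\gamma N_k)$ and $D_0=-A$. Let $\Delta_k=[D_k]_{q_k}$, so that $\Delta_0\le L\sqrt T$. Note that $2\chi\le\kappa$.

For $k\le J$, (B-7) and Lemma 5 give

$$\Delta_k\le(1-2\kappa)\Delta_{k-1}+K\sqrt{QJ/|\mathcal I|}.$$

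Hence $\Delta_J\le KJ^3/\sqrt{|\mathcal I|}$.

For $k>J$ we have $q_k\le2q$, and the subinterval labelled $\star$ has length at least $|\mathcal I|/K$. Therefore

$$\Delta_k\le(1-2\kappa)\Delta_{k-1}+4\chi\Delta_J+K\gamma\sqrt{\ell/|\mathcal I|}.$$

Since $\gamma/\kappa=6/\mu$ and $\chi/\kappa\le J^{-5}$,

$$\Delta_{2J}\le(e^{-2\ell}+2\chi/\kappa)\Delta_J+K\sqrt{\ell/|\mathcal I|}\le K\sqrt{\ell/|\mathcal I|}.$$

*Step 3: the covariance estimate.* By (3) and (5), $\hat\Sigma_{\mathcal I}=\hat\Sigma_0+(D_{2J}\hat H)'$. Take as cut-off the last date of the first third of $\mathcal I$. The matrix $uv'$ is admissible and $\|H\|\le K$. So (B-7) with $k=2J+1$ gives

$$\|u'D_{2J}\hat Hv\|_q\le(\|H\|+2\chi)\Delta_{2J}\le K\sqrt{\ell/|\mathcal I|}.$$

Adding the bound for $\hat\Sigma_0-\Sigma$ from Lemma 5 proves the lemma. □
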